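# The Cost of Building One Constraint into an MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint on the expected behavior of a reinforcement learning (RL) agent can be enforced by the learning algorithm, or it can be built into the environment. The second option would let any standard RL algorithm solve the constrained task, even when the reward is chosen later. We ask how large the new environment must be. We show that a single linear constraint on a Markov decision process (MDP) of size $n$ can require an MDP of size $2^{\Omega(n)}$, which is optimal, and that accuracy $\epsilon$ can require size $(1/\epsilon)^{\Omega(1)}$. These bounds allow cycles and any discount factor. They already hold for one-step problems with three actions, whereas with two actions polynomial size always suffices. More generally, for one-step problems with a fixed set of action measurements and a fixed number of constraints, we give a complete classification. The only nontrivial polynomial case is a single constraint on actions whose measurements have a zonotope as their convex hull.

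## 1 Introduction

Suppose that an RL agent must keep its expected fuel use below a limit. Miryoosefi et al. (2019) model such requirements by asking that a vector of long-term measurements lie in a convex target set. Their algorithm, ApproPO, meets the requirement by calling a standard RL solver with a sequence of rewards. A designer might prefer to change the environment once, so that every policy is feasible and every feasible measurement vector remains achievable. We call this *compiling* the constraint (§2). After compilation, one call to the solver maximizes any reward that is linear in the measurements, subject to the constraint.

We determine the cost of compiling a bounded number of linear constraints (§3). One constraint adds only one row to the linear program of an MDP, yet it can force an exponential increase in size. One might attribute this to the need to remember a running cost. That explanation is insufficient: with two actions, the running cost also takes exponentially many values, but a small compilation exists. The obstruction turns out to be a lack of central symmetry.

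Storing a budget in the state is an established technique (Boutilier and Lu, 2016; McMahan, 2025). For a fixed number of constraints, rounding the budget costs a polynomial in $1/\epsilon$. Our results show that this dependence cannot be avoided in general. Calvo-Fullana et al. (2021) show that reweighting the rewards of the original MDP cannot always replace a constraint. We allow an entirely new MDP.

The closest lower bounds concern circuits, in a line of work going back to Jerrum and Snir (1982). Hertrich and Loho (2024) bound the size of input-convex networks from below by extension complexity, which is only linear for our polytopes. Hertrich and Stargalla (2026) go beyond extension complexity. They prove exponential bounds for acyclic circuits with maximum, sum and scaling gates that exactly optimize over bipartite perfect matchings or directed spanning trees. The matching polytope of $K_{n,n}$ arises from a one-step MDP with $n$ constraints. Both of their polytopes have dimension $\Theta(n^2)$ and dynamic programs of size $2^{O(n)}$. Our bound needs one constraint, is exponential in the dimension itself, and permits cycles and small errors. We know of no earlier superpolynomial bound for a bounded number of constraints.

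We contribute (1) a lower bound that is tight, up to constants in the exponent, in both size and accuracy; (2) an exact polynomial-size compilation in the one remaining case; and (3) an optimal separation between linear programs and input-convex networks.

## 2 Setup and preliminaries: Defining the compilation problem

A vector-valued MDP $M$ has finitely many states and actions, an initial distribution $\beta$, transition probabilities $T(s'\mid s,a)$, mean measurements $z(s,a)$, and a discount factor $\gamma\in[0,1)$. Its *size* is its number of state–action pairs. The long-term measurement of a policy is
$$\bar z(\pi)=\mathbb E\Big[\sum_{t\ge0}\gamma^t z(s_t,a_t)\,\Big|\,\pi\Big].$$
Let $\mathcal U(M)$ be the polytope of long-term measurements of mixtures of deterministic stationary policies. It is a linear image of the polytope of occupancy measures, and each of its points is attained by a randomized stationary policy (Altman, 1999).

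The target set $\mathcal C$ is an intersection of $k$ halfspaces $\{z:w_l\cdot z\le b_l\}$, and we assume that it meets $\mathcal U(M)$. An MDP $M'$ is an **$\epsilon$-compilation** of $(M,\mathcal C)$ if, in Euclidean distance,

- every point of $\mathcal U(M)\cap\mathcal C$ is within $\epsilon$ of $\mathcal U(M')$, and
- every point of $\mathcal U(M')$ is within $\epsilon$ of $\mathcal U(M)$ and within $\epsilon$ of each halfspace.

An *exact* compilation has $\epsilon=0$, so that $\mathcal U(M')=\mathcal U(M)\cap\mathcal C$. Equivalently, for every reward $\lambda\cdot z$, the optimal value of $M'$ equals the constrained optimal value of $M$. The dynamics, measurements and discount factor of $M'$ are unrestricted.

We study the simplest MDPs. Fix a polytope $P\subset\mathbb R^d$ with at least two vertices. In $M_n(P)$, the agent starts in a uniformly random state $i\in\{1,\dots,n\}$ and chooses a vertex of $P$. That vertex is measured in block $i$ of $\mathbb R^{nd}$, and the episode ends. Thus $M_n(P)$ has size $O(n)$, and $\mathcal U(M_n(P))=\frac1nP^n$.

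**Compilation problem.** Determine $N_{P,k}(n,\epsilon)$, the smallest size that suffices for an $\epsilon$-compilation of any $k$ constraints on $M_n(P)$.

A *zonotope* is a Minkowski sum of segments. A polytope is a zonotope if and only if all its two-dimensional faces are centrally symmetric (Schneider, 2014, §3.5). Throughout, constants may depend on $P$ and $k$, and $\log(1/0)=\infty$.

## 3 Approach, construction, and analysis

We first outline the lower bound. Label each state of a compilation by its optimal values for a fixed list of rewards. From these values we read off a vector $r$, which records how much of the asymmetry of each block remains to be produced. It starts near $(1,\dots,1)$ and ends at zero.

For every vertex $\sigma$ of $P^n$ at which the constraints are tight, we also read off an accounting error $e^\sigma$. This error barely moves under a policy that realizes $\sigma$. We show that some two labels must therefore have almost equal errors, although the difference of their vectors $r$ is far from constant. We then choose the constraints so that any one pair of labels can serve only an exponentially small fraction of the vertices $\sigma$.

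### 3.1 Two facts about finite Markov chains

Let $(Y_t)$ be a Markov chain on $\nu$ nodes. It starts at a node $o$, never returns there, and is almost surely absorbed at a different node $*$. Sums over $t$ run until absorption. The first lemma is a discrete form of Tanaka's local-time argument.

**Lemma 3.1.** *Let $f$ be a real function on the nodes, with total drift $\mathbb E\sum_t\big|\mathbb E[f(Y_{t+1})\mid Y_t]-f(Y_t)\big|\le\eta$. Then $\mathbb E\sum_t|f(Y_{t+1})-f(Y_t)|\le2\nu\eta$.*

Let $m$ be a multiple of 64. For $u\in\mathbb R^m$ with sorted entries $u_{(1)}\le\dots\le u_{(m)}$, define its median and its *spread* by
$$\operatorname{med}u=\tfrac12\big(u_{(m/2)}+u_{(m/2+1)}\big),\qquad \operatorname{spr}u=u_{(7m/8+1)}-u_{(m/8)}.$$
Let $r$ map nodes to $\mathbb R^m$. For a set $X$ of nodes containing $o$ and $*$, let $Y^X_0,Y^X_1,\dots$ be the successive visits to $X$, and put
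$$S(X)=\mathbb E\sum_t\operatorname{spr}\big(r(Y^X_{t+1})-r(Y^X_t)\big).$$

**Lemma 3.2.** *Suppose that $\mathbb E[\operatorname{med}(r(Y_{t+1})-r(Y_t))\mid Y_t]=0$ at every node. Then*
$$|\operatorname{med}(r(*)-r(o))|\le2(1+\ln\nu)\max_XS(X).$$

Neither bound involves the time to absorption, which is why we can allow any discount factor. Both lemmas are proved in Appendix A.

### 3.2 Hard constraints and main result

Multiply all measurements by $n$, so that the achievable set is $P^n$, and call its blocks *items*. We treat two cases together, each with a face $F$ of $P$.

- **Case 1.** We have $k=1$, and $F$ is a polygon that is not centrally symmetric.
- **Case 2.** We have $k=2$, and $F$ is an edge.

**Profiles.** Choose $d-\dim F$ independent linear functionals, each maximized over $P$ at every point of $F$. For each facet of $F$, also choose a functional whose set of maximizers over $P$ is that facet. Call the whole list $\Phi$. The members of $\Phi$ that are maximized at a vertex $v$ of $F$ form a basis $\Phi_v$ of $\mathbb R^d$. The bases of adjacent vertices share $d-1$ members.

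Write $\phi^x$ for $\phi$ applied to item $x$. Let $\mathcal L$ list the constraint functionals $w_l$ and all $\phi^x$, for the items $x$ used in the construction. A *profile* is a vector $W\in\mathbb R^{\mathcal L}$. It defines *virtual vertices* $v^x(W)\in\mathbb R^d$ through
$$\phi\cdot v^x(W)=W(\phi^x)\quad\text{for all }\phi\in\Phi_v.$$
This is the classical parametrization of polytopes by support numbers. If $v,v'$ are adjacent, the virtual edge $v'^x(W)-v^x(W)$ is parallel to $v'-v$, since the $d-1$ shared functionals vanish on both.

**Asymmetry.** In Case 1, identify the plane parallel to $F$ with $\mathbb R^2$ and orient the edges cyclically. Let $u_1,\dots,u_J$ be pairwise nonparallel vectors representing the edge directions. In some direction, the one or two parallel edges have a nonzero sum, since otherwise $F$ would be centrally symmetric. Take $u_1$ to be this sum. Write the sum of the virtual edges of item $x$ in direction $j$ as $\rho_j^xu_j$. The virtual polygon closes up, so $\sum_j\rho_j^xu_j=0$.

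In Case 2, let $J=2$ and let $u_1,u_2$ be the standard basis of $\mathbb R^2$. Let $\rho_1^x=\rho_2^x$ be the ratio of the virtual edge to the true edge.

In both cases, there are constants $\alpha_j$ such that every item satisfies
$$\sum_j\alpha_j\rho_j^x=0,\qquad\alpha_1=1.\tag{1}$$
In Case 1, this follows by applying a linear functional that equals 1 at $u_1$. In Case 2, take $\alpha_2=-1$.

We call items $1,\dots,m$ the *main items*. For an assignment $\sigma$ of vertices of $F$ to items, define the linear maps
$$r(W)=(\rho_1^1,\dots,\rho_1^m),\qquad e^\sigma_l(W)=W(w_l)-\sum_xw_{l,x}\cdot(\sigma_x)^x(W),$$
where $w_{l,x}$ is block $x$ of $w_l$.

**Lemma 3.3.** *In either case, there are constants $c_0,C_0>0$ with the following property. For every large multiple $m$ of 64, there are at most $C_0m$ items, nonzero vectors $w_l$ whose blocks have norm at most $C_0$, numbers $b_l$, and a random assignment $\sigma$, such that:*

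1. *$w_l\cdot\sigma=b_l$ always holds, for each $l$;*
2. *every main item receives every vertex of $F$ with positive probability;*
3. *for every profile $W$,*
$$\Pr\big[\|e^\sigma(W)\|_\infty<2^{-C_0m}\operatorname{spr}r(W)\big]\le2^{-c_0m}.$$

The proof is in Appendix B. Together, the three lemmas give our main result (Appendix C).

**Theorem 3.4.** *Suppose that $P$ is not a zonotope, or that $k\ge2$. There are constants $c,C>0$ such that, for all $n\ge2$ and $0\le\epsilon\le1/n$,*
$$c\,2^{\,c\min\{n,\ \log(1/(n\epsilon))\}}\ \le\ N_{P,k}(n,\epsilon)\ \le\ 2^{\,C\min\{n,\ \log(n/\epsilon)\}}.$$

In particular, exact compilation costs $2^{\Theta(n)}$. For $2^{-n}\le\epsilon\le n^{-2}$, the cost is $(1/\epsilon)^{\Theta(1)}$.

### 3.3 The remaining case: One constraint on a zonotope

A choice between two actions can be split into smaller choices whose costs are powers of two. The smaller choices need not agree, because a disagreement amounts to a randomized action. They can therefore be sorted by cost and handled with a short counter. Splitting coefficients in this way is familiar from decision diagrams (Abío et al., 2012). A further decomposition, in the spirit of Frank and Tardos (1987), handles arbitrary real coefficients (Appendix D).

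**Theorem 3.5.** *Suppose that $\mathcal U(M)$ is a zonotope with $n\ge2$ generators. Then any one linear constraint has an exact compilation of size $O(n^4\log n)$, with deterministic transitions. Hence $N_{P,1}(n,0)=O(n^4\log n)$ for every zonotope $P$.*

Theorems 3.4 and 3.5 cover every pair $(P,k)$. For actions with affinely independent measurements, the cost of exact compilation is as follows.

| | One constraint | Any fixed $k\ge2$ |
|---|---|---|
| Two actions | $O(n^4\log n)$ | $2^{\Theta(n)}$ |
| Any fixed number $\ge3$ of actions | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

### 3.4 Consequences for general MDPs and convex networks

Following Hertrich and Loho (2024), consider input-convex maxout networks without biases. Each unit computes the maximum of two expressions. Each expression is a linear function of the input plus a nonnegative combination of earlier units.

**Corollary 3.6.** *There is a halfspace $H$ with $O(n)$-bit rational coefficients such that*
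$$Q=\{(x,y)\in\mathbb R^{2n}_{\ge0}:x_i+y_i\le1\text{ for all }i\}\cap H$$
*is nonempty and equals $\mathcal U(M')$ only for MDPs $M'$ of size $2^{\Omega(n)}$. Every input-convex network computing $\lambda\mapsto\max_{z\in Q}\lambda\cdot z$ has $2^{\Omega(n)}$ units.*

The proof is in Appendix E. Both gaps are the largest possible, up to the constant in the exponent. Indeed, a projection of a polytope with $f$ facets has at most $2^f$ vertices, which an MDP or a network can simply list. The occupancy polytope of an MDP of size $N$ has at most $N$ facets. So the worst-case cost of one constraint, over all MDPs of size $N$, is $2^{\Theta(N)}$.

## 4 Conclusion

A single expectation constraint can make an MDP exponentially more succinct. Approximation reduces the cost of removing it to a polynomial in $1/\epsilon$, and in general no further. This gives a reason to enforce constraints in an outer loop, as ApproPO does. Our bounds count states and actions, so they do not rule out large environments with short programs. We have also not tried to optimize the constants in the exponents.

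## A Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** Let $\mu(x)$ be the expected number of visits to $x\ne*$. For any function $g$, telescoping gives
$$\sum_x\mu(x)\big(\mathbb E[g(Y_{t+1})\mid Y_t=x]-g(x)\big)=g(*)-g(o).\tag{2}$$
Taking $g=f$ shows that $|f(*)-f(o)|\le\eta$.

Now fix a node $y\ne*$ and take $g=|f-f(y)|$. The right side of (2) is at most $\eta$. By Jensen's inequality, the terms with $x\ne y$ sum to at least $-\eta$. The remaining term therefore satisfies
$$\mu(y)\,\mathbb E\big[|f(Y_{t+1})-f(y)|\ \big|\ Y_t=y\big]\le2\eta.$$
Summing over $y$ proves the lemma. ∎

**Lemma 3.2.** We first show that
$$|\operatorname{med}(u+v)-\operatorname{med}u-\operatorname{med}v|\le\operatorname{spr}u+\operatorname{spr}v.\tag{3}$$
The interval $I_u=[u_{(m/8)},u_{(7m/8+1)}]$ contains $\operatorname{med}u$ and more than $3m/4$ entries of $u$. Hence $I_u+I_v$ contains more than half the entries of $u+v$, and so contains their median. It also contains $\operatorname{med}u+\operatorname{med}v$. Its length is the right side of (3).

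Define $\Psi(X)$ like $S(X)$, with the median in place of the spread. By assumption, $\Psi=0$ for the set of all nodes. Also $\Psi(\{o,*\})=\operatorname{med}(r(*)-r(o))$. Consecutive repetitions in $Y^X$ contribute nothing to either sum, so we merge them.

Deleting a node $y\notin\{o,*\}$ from $X$ replaces each segment $x,y,x'$ by $x,x'$. By (3), this changes $\Psi$ by at most the expected total spread of the steps entering or leaving $y$. These bounds sum over $y$ to at most $2S(X)$. So if $X$ has $p$ deletable nodes, one of them changes $\Psi$ by at most $2S(X)/p$. Delete such a node repeatedly, and use $\sum_{p\le\nu}1/p\le1+\ln\nu$. ∎

## B Proof of Lemma 3.3

### B.1 Items and prices

Each item $x$ has a *price* $p_x\in\mathbb R^2$. In Case 1, we set $w_{1,x}=p_x$, viewed as a vector parallel to $F$. In Case 2, write $F=[v_0,v_1]$ and take $w_{l,x}$ parallel to $F$, with $w_{l,x}\cdot(v_1-v_0)=p_x\cdot u_l$. The *cost* of an assignment is $(w_l\cdot\sigma)_{l\le k}$.

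Let $G$ be a regular graph of constant degree on the main items, in which any two disjoint sets of size at least $m/16$ are joined by an edge. By the expander mixing lemma, it suffices that all nontrivial eigenvalues have absolute value below $1/16$ of the degree. Such graphs exist for all large $m$ (Friedman, 2008).

Fix $p^*\in\mathbb R^2$ with $p^*\cdot u_1=1$ and $p^*\cdot u_j\ne0$ for all $j$. Let $u_j^\perp$ be a unit vector orthogonal to $u_j$. All parameters $\theta$ below are independent and uniform on $[0,\zeta]$, for a small constant $\zeta>0$.

Main item $i$ has price $p_i=p^*+\theta_iu_1^\perp$. For each edge $f=\{i,i'\}$ of $G$, form a *cube* of $2^J$ items with prices
$$p_h+\sum_{j\in A}\theta_{f,j}u_j^\perp,\qquad h\in\{i,i'\},\quad A\subseteq\{2,\dots,J\}.$$
The two items with $A=\emptyset$ are the main items themselves, and the others are new. Direction 1 of the cube exchanges $i$ and $i'$. Direction $j\ge2$ toggles membership of $j$ in $A$.

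An edge $\lambda=(x,x')$ of a cube, oriented from its even to its odd endpoint, is a *link*. If its direction is $j=j(\lambda)$, it has the weight
$$\omega_\lambda=p_x\cdot u_j=p_{x'}\cdot u_j.$$
We choose $\zeta$ so that all weights are bounded away from zero.

The link between the two main items has weight 1. Each of the other $q=J2^{J-1}-1$ weights is a **nonconstant** affine function of $\theta_f=(\theta_i,\theta_{i'},\theta_{f,2},\dots,\theta_{f,J})$. For direction $j\ne1$, this holds because $u_1^\perp\cdot u_j\ne0$. For direction 1 and $A\neq\emptyset$, it holds because $u_j^\perp\cdot u_1\ne0$ for $j\in A$.

### B.2 The random assignment

A *trade* is a small set of items with two assignments of equal cost. Each link $(x,x')$ of direction $j$ supplies one or two trades.

- In Case 1, each oriented edge $(v,v')$ of $F$ parallel to $u_j$ gives a trade, which assigns either $(v',v)$ or $(v,v')$ to $(x,x')$.
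- In Case 2, add a new item $h$ of price $p_{x'}-p_x$. The trade assigns either $(v_1,v_1,v_0)$ or $(v_0,v_0,v_1)$ to $(x,h,x')$.

In Case 1, also fix adjacent vertices $v_0,v_1$ of $F$. We use $v_0$ as the default vertex. Add to each trade one private item, which receives $v_1$ in both assignments. Choose its price so that both assignments cost the same as giving $v_0$ to all the items of the trade.

There are $O(m)$ items, all with bounded prices. Each trade shares items with at most $D=O(1)$ others.

Mark each trade independently with probability $1/2$. A marked trade is *active* if it shares no item with another marked trade. Each active trade selects one of its assignments by a fair coin. All other items receive $v_0$.

The cost of $\sigma$ always equals that of the default assignment, and we call this cost $b$. This proves property 1. Property 2 holds because every main item belongs to a link of every direction, and every trade can be active.

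### B.3 Many independent gaps suffice

Put $\delta=2^{-C_0m}$ and $t=m/64$. Property 3 is trivial when the spread is zero. By scaling, assume that $\operatorname{spr}r(W)=1$.

The *gap* of a trade is the difference in $\big(\sum_xw_{l,x}\cdot(\sigma_x)^x(W)\big)_{l\le k}$ between its first and second assignments. Call a set of trades *dissociated* if every nontrivial $\{0,\pm1\}$-combination of their gaps has sup norm at least $2\delta$. We use dissociated sets as in inverse Littlewood–Offord theory (Tao and Vu, 2009).

Suppose that some $t$ trades are dissociated. Among them, choose at least $t/(D^2+1)$ whose closed neighborhoods in the item-sharing graph are disjoint. These are active independently, each with probability at least $2^{-D-1}$.

Condition on all marks and on the coins of the other trades. If $K$ of the chosen trades are active, their coins give $2^K$ values of $e^\sigma(W)$ at mutual distance at least $2\delta$. At most one of these has norm below $\delta$. Therefore
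$$\Pr[\|e^\sigma(W)\|_\infty<\delta]\le\mathbb E\,2^{-K}\le(1-2^{-D-2})^{t/(D^2+1)}\le2^{-c_0m}.$$
It remains to choose $\theta$ so that *every* profile with $\operatorname{spr}r(W)=1$ has $t$ dissociated trades.

### B.4 Few independent gaps force coincidences among the prices

Suppose that such a profile has no $t$ dissociated trades. List the coordinates of the gaps in a maximal dissociated set, padded with zeros, as a vector $g\in\mathbb R^{2t}$. By maximality, every coordinate of every gap is within $2\delta$ of a $\{0,\pm1\}$-combination of entries of $g$.

For a link $\lambda=(x,x')$ of direction $j$, put
$$\Gamma_\lambda=\omega_\lambda(\rho_j^x-\rho_j^{x'}).$$
In Case 1, this is the sum of the gaps of the link's one or two trades. In Case 2, it is coordinate $j$ of its gap, because $p_h\cdot u_j=0$. So there is an integer vector $s_\lambda\in\{-2,\dots,2\}^{2t}$ with $|\Gamma_\lambda-s_\lambda\cdot g|\le4\delta$.

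Add up (1) over the items of one cube, with signs given by parity. Pairing the terms with index $j$ along direction $j$ gives
$$\sum_\lambda\alpha_{j(\lambda)}\Gamma_\lambda/\omega_\lambda=0.\tag{4}$$

The graph $G$ has a matching of $m/16$ edges between the $m/8$ smallest and the $m/8$ largest coordinates of $r(W)$, since any smaller matching between these sets can be extended. For an edge $f$ of this matching, number the links of its cube $0,\dots,q$, starting with the main link. Then $|\Gamma_0|\ge1$. After possibly negating all the $s_\lambda$ of this cube, (4) yields
$$s_0\cdot g\ge\frac12,\qquad\Big|s_0\cdot g+\sum_{\lambda=1}^q\frac{\alpha_{j(\lambda)}\,s_\lambda\cdot g}{\omega_\lambda(\theta_f)}\Big|\le C_1\delta.\tag{5}$$
Here $C_1$, like the implied constants below, is independent of $C_0$.

### B.5 The coincidences are unlikely

First fix $g$ and the vectors $s_\lambda$. We claim that (5) holds with probability $O(\delta^{1/q})$ over $\theta_f$, uniformly in these choices. We may assume that $s_0\cdot g\ge1/2$.

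Fix a direction in $\theta_f$-space along which none of $\omega_1,\dots,\omega_q$ is constant. Multiply the expression inside the absolute value by $\prod_{\lambda\ge1}\omega_\lambda$. On every line in the chosen direction, the result is a polynomial of degree $q$, whose leading coefficient has absolute value $\Omega(1)$. The weights are bounded, so (5) requires this polynomial to be $O(\delta)$. That can happen only within distance $O(\delta^{1/q})$ of one of its complex roots. Fubini's theorem proves the claim.

We next allow $g$ to depend on $\theta$, using the support-constraint argument of Calafiore and Campi (2005). Fix a matching and all its vectors $s_\lambda$. For each matched edge $f$, the solutions $g$ of (5) form a closed convex set $K_f\subseteq\mathbb R^{2t}$. These $m/16$ random sets are independent, since the edges are disjoint.

If the sets intersect, the minimum-norm point $g^*$ of their intersection is also the minimum-norm point for some subfamily of at most $2t=m/32$ sets. For $g^*\ne0$, this follows from Helly's theorem, applied to the sets together with the open ball of radius $\|g^*\|$ about the origin. For $g^*=0$, take the empty subfamily.

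Fix a subfamily of at most $m/32$ sets and condition on its parameters. If it has a common point, this determines its minimum-norm point. By the claim, all the other sets contain that point with probability at most $\big(O(\delta^{1/q})\big)^{m/32}$.

There are $2^{O(m)}$ choices of matching and subfamily, and $2^{O(m^2)}$ choices of the vectors $s_\lambda$. So the probability that some profile of spread 1 lacks $t$ dissociated trades is at most
$$2^{O(m^2)}\cdot2^{-C_0m^2/(32q)}.$$
This is below 1 for a large enough constant $C_0$. Any $\theta$ outside this event proves the lemma. ∎

## C Proof of Theorem 3.4

### C.1 Lower bound

Constraints can be repeated, so it suffices to treat Cases 1 and 2. After rescaling, the permitted error is $\epsilon'=n\epsilon$. Let $m$ be the largest multiple of 64 such that $C_0m\le n$ and $\epsilon'\le\delta^2$, where $\delta=2^{-C_0m}$. We may assume that $m$ is large, since otherwise the bound holds for small $c$.

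Take the constraints of Lemma 3.3. Unused items have zero cost and receive $v_0$. Let $M'$ be a compilation of size $N$. We show that $N\ge2^{\Omega(m)}$.

**A labeled graph.** For $\ell\in\mathcal L$, let $V_\ell$ be the optimal value function of $M'$ for the reward $\ell\cdot z$. Write $V(s)$ for the profile $(V_\ell(s))_\ell$, and define
$$\Delta_\ell(s,a)=V_\ell(s)-\ell\cdot z(s,a)-\gamma\sum_{s'}T(s'\mid s,a)V_\ell(s')\ \ge0.$$
For a profile of the form $(\ell\cdot z)_\ell$, all the virtual vertices of item $x$ equal $z_x$. Both $r$ and every $e^\sigma$ vanish on such profiles, so we take labels modulo this subspace.

Split $\mathcal L$ into three groups, each involving functionals $\phi^x$ of fewer than $m/2$ main items. Build a labeled graph as follows.

- Each state $s$ is a node with label $V(s)$. The terminal node $*$ has label 0.
- Each action $a$ at $s$ begins a path through three new nodes. Step $j$ of the path subtracts $\Delta_\ell(s,a)$ from the coordinates $\ell$ in group $j$. The last label is equivalent to $\gamma\sum_{s'}T(s'\mid s,a)V(s')$.
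- At the end of this path, a lottery selects $s'$ with probability $\gamma T(s'\mid s,a)$, and selects $*$ with probability $1-\gamma$.
- At a new start node $o$, a lottery selects a state according to $\beta$.

Implement each lottery as a sequence of lotteries with at most two outcomes. Label each lottery node by the conditional expected label of the final outcome. The graph has $\nu=O(N^2)$ nodes, and its labels do not depend on $\sigma$.

If $\nu^2\ge2^{c_0m}$, we are done. Otherwise, property 3 and a union bound give an assignment $\sigma$, of positive probability, such that all pairs of labels satisfy
$$\|e^\sigma(W)-e^\sigma(W')\|_\infty\ge\delta\operatorname{spr}\big(r(W)-r(W')\big).\tag{6}$$
Since $\sigma$ is feasible, $M'$ has a stationary policy $\pi$ with $\|\bar z(\pi)-\sigma\|\le\epsilon'$. This policy turns the graph into a Markov chain as in §3.1. The expected number of traversals of $(s,a)$ is its discounted occupancy $\mu_\pi(s,a)$.

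**The error has small drift.** Call $\ell$ *tight* if it is some $w_l$, or is $\phi^x$ with $\phi\in\Phi_{\sigma_x}$. For tight $\ell$, property 1 and the definition of compilation give $\max_{z\in\mathcal U(M')}\ell\cdot z\le\ell\cdot\sigma+\|\ell\|\epsilon'$. Telescoping then yields
$$\sum_{s,a}\mu_\pi(s,a)\Delta_\ell(s,a)=\max_{z\in\mathcal U(M')}\ell\cdot z-\ell\cdot\bar z(\pi)\le2\|\ell\|\epsilon'.$$
Each $e_l^\sigma$ is a combination of tight coordinates with bounded coefficients, and it has no drift at lottery nodes. Since every $\Delta_\ell$ is nonnegative, the total drift of $e_l^\sigma$ is at most $\eta=O(m\epsilon')=O(m\delta^2)$.

Passing to a subsequence cannot increase total variation. So Lemma 3.1, applied to each of the at most two coordinates, and (6) give
$$S(X)\le4\nu\eta/\delta=O(\nu m\delta)\quad\text{for every }X.\tag{7}$$

**The spread must be large.** A step on an action path changes fewer than half the coordinates of $r$, so its median increment is zero. At a two-outcome lottery, the increments are $(1-p)u$ with probability $p$ and $-pu$ with probability $1-p$, for some vector $u$. Their expected median is also zero. Thus Lemma 3.2 applies.

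The label of $o$ has coordinates $\max_{z\in\mathcal U(M')}\ell\cdot z$. By property 2, for each main item $i$ and each $\phi\in\Phi$, some feasible assignment attains $\max_P\phi$ at item $i$. The coordinate $\phi^i$ of the label is therefore within $O(\epsilon')$ of $\max_P\phi$. So the virtual vertices of every main item are within $O(\epsilon')$ of the true vertices, and every entry of $r(o)$ is $1\pm O(\epsilon')$.

Since $r(*)=0$, Lemma 3.2 and (7) give
$$\tfrac12\le O\big(\nu(1+\ln\nu)\,m\,2^{-C_0m}\big).$$
Hence $\nu$, and therefore $N$, is $2^{\Omega(m)}$.

### C.2 Upper bound

The feasible polytope has $O(n)$ facets, and hence $2^{O(n)}$ vertices. One state with an action for each vertex gives an exact compilation.

For $\epsilon>0$, we use the standard budget construction, in the original scale and with $\|w_l\|=1$. Process the items in order, choosing for each a point from an $\epsilon/2$-net of $P$ and emitting its contribution. Store the $k$ running costs, with each summand rounded down to a multiple of $\epsilon/(2n)$. Keep only the states and actions that lie on a path ending with all stored costs at most $b_l+\epsilon/2$.

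Every remaining path produces a point of $\frac1nP^n$ with costs at most $b_l+\epsilon$. Conversely, rounding a feasible point to the net moves it by at most $\epsilon/2$ and gives such a path. The size is $(n/\epsilon)^{O(1)}$. To cancel discounting, fix any $\gamma\in(0,1)$ and multiply the measurement at step $t$ by $\gamma^{-t}$. ∎

## D Proof of Theorem 3.5

We build layered deterministic MDPs and cancel discounting as in Appendix C.2. Their achievable sets are closed under affine maps. Running them in sequence forms Minkowski sums.

A zonotope is an affine image of a cube, and a halfspace pulls back to a linear inequality. Coordinates with negative coefficients can be reflected. Those with zero coefficients contribute free segments. It therefore suffices to represent
$$Q(a,b)=\{x\in[0,1]^n:a\cdot x\le b\},\qquad a_i>0,\quad b\ge0.$$
Each vertex of this polytope has at most one fractional coordinate. If it has one, it satisfies $a\cdot x=b$.

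**Integer coefficients with at most $L$ bits.** Write $a_i=(2^h-1)+a_i'$ with $0\le a_i'<2^h$. Split $a_i$ into the *parts* $1,2,\dots,2^{h-1}$ and the powers of two in the binary expansion of $a_i'$. Each power occurs at most twice, and every integer in $[0,a_i]$ is a sum of some of the parts.

Process the parts of all coordinates together, in decreasing order of size, starting with budget $b$. A part may be skipped, or it may be taken if it fits in the remaining budget. Taking a part $2^h$ of coordinate $i$ emits $2^h/a_i$ in that coordinate. Every path produces a point of $Q(a,b)$. Every vertex $x$ is produced, because all the numbers $a_ix_i$ are integers.

Just before a part of size $2^h$, the remaining budget is congruent to $b$ modulo $2^h$. The unprocessed parts total less than $4n2^h$, so any budget at least this large can be replaced by $\infty$. Each layer thus needs at most $4n+1$ states, and the total size is $O(n^2L)$.

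**Real coefficients.** Write $a(A)=\sum_{i\in A}a_i$. Consider the cone of nonnegative pairs $(a',b')$ such that, for all $A\subseteq\{1,\dots,n\}$,
$$a'(A)\le b'\ \text{ if }a(A)\le b,\qquad a'(A)\ge b'\ \text{ if }a(A)>b.$$
This cone is pointed, contains $(a,b)$, and is defined by a $\{0,\pm1\}$-matrix. By Cramer's rule, its extreme rays have integer generators with entries at most $n!$. Carathéodory's theorem gives
$$(a,b)=\sum_j\kappa_j(a^j,b^j),\qquad\kappa_j>0,$$
using at most $n+1$ such generators. Let $D_j$ be the diagonal matrix with entries $\kappa_ja_i^j/a_i$, so that $\sum_jD_j=I$. We claim that
$$Q(a,b)=\sum_jD_j\,Q(a^j,b^j).$$

If $x^j\in Q(a^j,b^j)$ for each $j$, then $x=\sum_jD_jx^j$ lies in the cube, and $a\cdot x=\sum_j\kappa_j\,a^j\cdot x^j\le b$.

Conversely, let $x$ be a vertex of $Q(a,b)$. If it is integral, take $x^j=x$ for all $j$. Otherwise, $x$ lies on the cube edge from $\mathbf 1_A$ to $\mathbf 1_{A\cup\{i\}}$, where $a(A)<b<a(A\cup\{i\})$. For each $j$, this edge contains a point $x^j$ with $a^j\cdot x^j=b^j$. The point $\sum_jD_jx^j$ lies on the same edge and has cost $b$, so it equals $x$. This proves the claim.

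The matrix $D_j$ discards the coordinates with $a_i^j=0$. The integer construction therefore applies to each summand, with $L=O(n\log n)$. The total size is $O(n^4\log n)$. ∎

## E Proof of Corollary 3.6

Apply Theorem 3.4 to the standard triangle, with $k=1$ and $\epsilon=2^{-n}/n$. Normalize the resulting constraint so that $\|w\|=1$. All achievable vectors have norm at most 1, and the constraint is tight at one of them, so $|b|\le1$.

Choose $O(n)$-bit rational coefficients with $\|w'-w\|\le\epsilon/4$ and $b+\epsilon/4\le b'\le b+\epsilon/2$. For every achievable $z$,
$$w\cdot z\le b\ \Longrightarrow\ w'\cdot z\le b'\ \Longrightarrow\ w\cdot z\le b+\epsilon.$$
An exact compilation of the rounded constraint is thus an $\epsilon$-compilation of the original one, and has size $2^{\Omega(n)}$. Scaling by $n$ gives $Q$.

Now take a network with units $1,\dots,N$ in topological order, the last being the output. Rescale the value of unit $t$ by $K^{N-t}$. The output is unchanged, and for large $K$, the weights on earlier units in each expression sum to at most $1/2$.

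Make each unit a state and each expression an action, with $\gamma=1/2$. The measurement of an action is the coefficient vector of its linear part. Its transition probabilities are twice its weights, and the remaining probability leads to an absorbing state with zero measurement. Start at unit $N$.

The Bellman equations for the reward $\lambda\cdot z$ are exactly the equations of the network. So the achievable set of this MDP has the same support function as $Q$, and equals $Q$. The MDP has size $2N+1$, which gives $N\ge2^{\Omega(n)}$. ∎
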